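\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\hL}{\hat{\mathcal{L}}}
\newcommand{\su}{\mathsf{u}}
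\newcommand{\TM}{\mathfrak{M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Graphs that can synchronize clusters of nonidentical linear systems: exact tests, and undecidability for lossless agents of unrestricted order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which weighted graphs can produce cluster synchronization of linear agents whose models differ from cluster to cluster. The couplings are those of Liu, Wong and Cheng, with signed inter-cluster weights that sum to zero at every agent. The weighted graph is given, while the models are free within a class and their common order is unrestricted. For non-Hurwitz models and for neutrally stable models, necessary and sufficient conditions are derived, and both can be checked in polynomial time. In the neutrally stable case the condition concerns the trace of the Laplacian on each irreducible block of the network, and it also gives the optimal convergence rate. For lossless models, that is, harmonic oscillators with skew-symmetric system matrices, it is proved that no test exists: the question is equivalent to the halting problem. This holds with two clusters, cooperative intra-cluster edges, and just one agent left out of the spanning tree of its cluster. The last two results carry over to the design of reference-model controllers of unrestricted order for fixed neutrally stable agents. Two examples separate the classes of models.
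\end{abstract}

\section{Introduction}

In cluster synchronization the agents of a network are divided into groups, and the members of each group must agree on a trajectory while they remain exposed to the other groups. Segregating a team of robots and keeping several families of clocks at different frequencies are typical instances. For a single group with cooperative couplings, the role of the graph is settled: it must contain a directed spanning tree \cite{Ren2005}. A basic aim of the multi-group theory is to find the counterpart of this statement.

Necessary and sufficient graph conditions are available when all weights are nonnegative \cite{Lu2010,LiuWong2021}. Another line of work allows signed inter-cluster weights that sum to zero at each agent. There, algebraic conditions were obtained for integrators \cite{YuWang2010,Xia2011}, and sufficient topological conditions for identical linear systems \cite{QinYu2013,YuQinGao2014}. Liu, Wong and Cheng \cite{LWC} let every cluster have its own model $(A_i,B_i)$. They proved that their dynamic couplings succeed exactly when one matrix, built from the $A_i$'s and the Laplacian, is Hurwitz. For identical models this reduces to a test on Laplacian eigenvalues. For nonidentical models they showed that cooperative spanning trees in all clusters suffice when the couplings are strong enough, and that the trees are necessary when the clusters are connected acyclically. They also gave an example in which a cluster synchronizes without any internal edge, and they closed with the challenge of finding the other graphs that satisfy their condition.

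The difficulty is that the $A_i$'s need not commute, so the Laplacian spectrum no longer decides the matter. Differences between the models can even create synchrony where identical models fail. This effect has been exhibited and analyzed for oscillator networks \cite{Nishikawa2016,ZhangMotter2018}, and a necessary condition for heterogeneity to improve stability is given in \cite{Montanari2026}. To our knowledge, no description is known of all the graphs on which some choice of models succeeds.

The goal of this paper is to answer the challenge of \cite{LWC} in the following form. Given a weighted, partitioned graph and a class of models, are there models in the class, of some order, that the graph synchronizes? For the class considered in \cite{LWC}, the non-Hurwitz models, Theorem~\ref{thm:test} gives an exact polynomial-time test. It gives a second one for neutrally stable models. There the Laplacian eigenvalues are replaced by their \emph{means} over the irreducible blocks of the network, and the smallest real part of these means determines the best convergence rate. Theorem~\ref{thm:undec} treats lossless models, which are harmonic oscillators written in energy coordinates. For them \emph{no algorithm can recognize the graphs that satisfy the condition of} \cite{LWC}. The change is abrupt. If all clusters are cooperative and have spanning trees, the answer is always yes. If there are two such clusters and one agent is detached from its tree, the question is as hard as the halting problem. Since one graph already determines a finite Hurwitz test for any given models, it is the unrestricted order that causes this. The order is free in the design of reference-model controllers, and Corollary~\ref{cor:design} transfers the neutrally stable and the lossless results to that problem, with the physical agents fixed.

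Several ideas are borrowed. Block reductions of the Laplacian together with the cluster projections are a standard tool for analyzing given models \cite{ZhangMotter2018,Lodi2021}; Theorem~\ref{thm:test} shows that these blocks also decide what can be achieved. Trace criteria are familiar from vibrational control \cite{Meerkov1980} and from stabilization by rotation \cite{Crauel2007}, whereas here the only freedom is one constant matrix per cluster. The proof adapts the Lie saturation method of \cite{Jurdjevic1981} to time-invariant systems. Theorem~\ref{thm:undec} rests on the theorem $\mathrm{MIP}^*=\mathrm{RE}$ \cite{MIP}, which has also been used to prove the undecidability of noncommutative positivity problems \cite{Mehta2023}, and it uses an embedding trick from group theory \cite{Neumann1959}. In control, undecidability is known for switched and nonlinear systems \cite{Blondel2000,Shevchenko2026}, and NP-hardness for static output feedback \cite{Ahmadi2026}. Every system in this paper is linear, time-invariant and finite dimensional.

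Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:conditions} presents the algebraic conditions, their topological consequences and the undecidability theorem. Section~\ref{sec:examples} contains the application and the examples, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\section{Problem Statement}\label{sec:problem}

Let the agents $1,\ldots,L$ be partitioned into clusters $\cC_1,\ldots,\cC_N$, with $N<L$, and let
\begin{equation}\label{eq:agent}
\dot x_l=A_ix_l+B_iu_l,\qquad x_l\in\RR^n,\quad l\in\cC_i,
\end{equation}
where each pair $(A_i,B_i)$ is stabilizable.

\subsection{The interaction graph and its partition}

In the directed graph $\cG$, the edge from agent $k$ to agent $l\ne k$ has the real weight $a_{lk}$. An edge is \emph{cooperative} if its weight is positive. The Laplacian $\cL=[b_{lk}]$ has $b_{ll}=\sum_k a_{lk}$ and $b_{lk}=-a_{lk}$ for $k\neq l$. The partition divides it into blocks $L_{ij}$, and $\cG_i$ denotes the subgraph induced by $\cC_i$. The usual balance condition is in force throughout.

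\begin{assumption}\label{as:balance}
For every agent $l$ and every cluster $\cC_j$, $\sum_{k\in\cC_j}b_{lk}=0$.
\end{assumption}

Choose one agent $r_i$ in each cluster, and associate with $w\in\RR^L$ the $d=L-N$ differences $w_l-w_{r_i}$, $l\in\cC_i\setminus\{r_i\}$. By Assumption~\ref{as:balance}, $\cL$ induces a linear map on these differences. Its matrix is the reduced Laplacian $\hL\in\RR^{d\times d}$, with blocks $\hat L_{ij}$. Let $\Pi_i$ be the projection of $\RR^d$ onto the coordinates of $\cC_i$, and put
\[
\Lambda_{ij}=\Pi_i\hL\Pi_j,\qquad \Lambda_0=\textstyle\sum_i\Lambda_{ii}.
\]

\subsection{The graph characterization problem}

The couplings of \cite{LWC} are, for $l\in\cC_i$,
\begin{equation}\label{eq:coupling}
u_l=K_i\eta_l,\qquad
\dot\eta_l=(A_i+B_iK_i)\eta_l+c\sum_k a_{lk}(\eta_k-\eta_l+x_l-x_k),
\end{equation}
where $c>0$ and $K_i$ is a stabilizing gain obtained from a Riccati equation. The local weighting factors of \cite{LWC}, which multiply the weights inside each cluster, are regarded here as part of the given weights. The variables $w_l=x_l-\eta_l$ satisfy $\dot w_l=A_iw_l-c\sum_kb_{lk}w_k$. Hence the differences $\zeta_l=w_l-w_{r_i}$ satisfy $\dot\zeta=M\zeta$, where
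\begin{equation}\label{eq:M}
M=\sum_{i=1}^N\Pi_i\otimes A_i-c\,\hL\otimes I_n .
\end{equation}
Cluster synchronization means that, from all initial states, $x_l-x_k\to0$ inside each cluster and $\eta_l\to0$, and that the $\eta_l(0)$ can always be chosen to keep different clusters apart.

\begin{lemma}[{\cite[Theorem 1]{LWC}}]\label{lem:LWC}
Let Assumption~\ref{as:balance} hold and let no $A_i$ be Hurwitz. Then \eqref{eq:agent}--\eqref{eq:coupling} achieves cluster synchronization if and only if $M$ is Hurwitz.
\end{lemma}

It is also assumed in \cite{LWC} that free motions of different models stay apart for almost all initial states. This is automatic for non-Hurwitz models, because the exceptional initial states form a proper subspace.

Three nested classes of real matrices are considered. The largest consists of the \emph{non-Hurwitz} matrices. A matrix is \emph{neutral} (neutrally stable) if it is diagonalizable over $\CC$ with all eigenvalues on the imaginary axis. It is \emph{lossless} if $A^T=-A$.

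\begin{definition}\label{def:support}
The graph $\cG$ \emph{supports} a class of models if there are an order $n$, a factor $c>0$ and matrices $A_1,\ldots,A_N\in\RR^{n\times n}$ in the class such that $M$ is Hurwitz.
\end{definition}

The classes are invariant under positive scaling, so one may take $c=1$. The input matrices play no role, and one may take $B_i=I$. The $A_i$'s can always be made distinct, by passing to $A_i\otimes I_2$ and making a small perturbation within the class.

\emph{Notation}: $\jj=\sqrt{-1}$, $[X,Y]=\ad_XY=XY-YX$, and $\alpha(X)$ is the largest real part of an eigenvalue of $X$. The matrix units are $E_{kl}$. The spectral norm is $\|\cdot\|$. The Frobenius norm $\|\cdot\|_F$ of real matrices comes from $\langle X,Y\rangle=\tr X^TY$. For an algebra $\cA$, $[\cA,\cA]$ is the span of its commutators.

\section{Conditions for a Graph to Support Cluster Synchronization}\label{sec:conditions}

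We first give exact algebraic conditions for the two larger classes, then draw their topological consequences, and finally turn to the lossless class.

\subsection{Algebraic conditions}

Call a subspace of $\CC^d$ \emph{invariant} if it is invariant under $\hL$ and all the $\Pi_i$. Take a maximal chain $0=W_0\subsetneq W_1\subsetneq\cdots\subsetneq\CC^d$ of invariant subspaces. The quotients $V_f=W_f/W_{f-1}$ are the \emph{irreducible blocks} of the network. Put
\begin{equation}\label{eq:lambda}
d_f=\dim V_f,\qquad \lambda_f=\frac1{d_f}\tr\big(\hL|_{V_f}\big).
\end{equation}
By the Jordan--H\"older theorem, the list of pairs $(d_f,\lambda_f)$ does not depend on the chain, up to order.

\begin{theorem}\label{thm:test}
Under Assumption~\ref{as:balance} the following hold.
\begin{enumerate}
\item[(a)] $\cG$ supports non-Hurwitz models if and only if $\re\lambda_f>0$ for every block with $d_f=1$.
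\item[(b)] $\cG$ supports neutral models if and only if $\re\lambda_f>0$ for every block. Moreover, for fixed $c$, the infimum of $\alpha(M)$ over neutral models of all orders is $-c\min_f\re\lambda_f$.
\item[(c)] For rational weights, both conditions can be decided in polynomial time.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:test}.

\begin{remark}
If the clusters are connected acyclically, every $d_f$ equals one and the $\lambda_f$ are the eigenvalues of the $\hat L_{ii}$. For cooperative clusters this recovers the necessity of spanning trees in \cite[Corollary 2]{LWC}. At the other extreme, if there is only one block, then
\[
\lambda_1=\frac{\tr\cL}{d}=\frac1d\sum_i\sum_{l,k\in\cC_i}a_{lk}.
\]
Such a graph supports neutral models as soon as its total intra-cluster weight is positive, however many eigenvalues $\hL$ has in the left half plane. The proof gives no useful bound on the order or the conditioning of these models.
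\end{remark}

\subsection{Graph topological conditions}

With cooperative clusters, the conditions of Theorem~\ref{thm:test} become generic properties of the edge set.

\begin{corollary}\label{cor:generic}
Let Assumption~\ref{as:balance} hold and let all intra-cluster edges be cooperative. Then $\cG$ fails to support neutral models (respectively, non-Hurwitz models) if and only if there are invariant subspaces $W\subsetneq W'$ with $\Lambda_0W'\subset W$ (respectively, $\hL W'\subset W$). This does not depend on the local weighting factors. On a fixed edge set, each of the two classes is supported for almost all of the weights that satisfy the hypotheses, or for none of them.
\end{corollary}

\begin{proof}
Each $L_{ii}$ is a Laplacian with nonnegative weights. So the nonzero eigenvalues of $\Lambda_0$ have positive real parts, and its zero eigenvalue, if any, is semisimple. For $i\ne j$ the commutator $\Lambda_{ij}=[\Pi_i,\Lambda_{ij}]$ has zero trace on each block. Hence $\re\lambda_f>0$ unless $\Lambda_0$ vanishes on $V_f$. Also, $d_f=1$ and $\lambda_f=0$ hold together exactly when $\hL$ vanishes on $V_f$. Since any pair $W\subsetneq W'$ extends to a maximal chain, the first claim follows. Scaling the $\Lambda_{ii}$ changes neither the invariant subspaces nor the two inclusions.

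For the last claim, the triples (complex weights, $W$, $W'$) satisfying the stated conditions form a Zariski closed set. Flag varieties are projective, so its projection to the linear space of balanced weights is algebraic. The real points of this projection fill that space or have measure zero in it.
\end{proof}

Lossless models can exploit differences of frequency, through the following standard form of averaging. Its proof is in Appendix~\ref{app:avg}.

\begin{lemma}\label{lem:avg}
Let $Z=[Z_{kl}]$ be a complex block matrix with square diagonal blocks, and let $D=\mathrm{blockdiag}\{\nu_kI\}$ with distinct real $\nu_k$. Then $\limsup_{\Omega\to\infty}\alpha(Z+\jj\Omega D)\le\max_k\alpha(Z_{kk})$.
\end{lemma}

\begin{corollary}\label{cor:trees}
Under Assumption~\ref{as:balance}, if every $\cG_i$ is cooperative and has a directed spanning tree, then $\cG$ supports lossless models of order two.
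\end{corollary}

\begin{proof}
Let $A_i=i\Omega(E_{12}-E_{21})$ and $c=1$. Then $M$ is similar to the direct sum of $\jj\Omega\sum_i i\Pi_i-\hL$ and its conjugate. Each $-\hat L_{ii}$ is Hurwitz \cite{Ren2005}, so Lemma~\ref{lem:avg} shows that $M$ is Hurwitz for large $\Omega$.
\end{proof}

\subsection{Undecidability for lossless models}

The next theorem departs from the hypothesis of Corollary~\ref{cor:trees} by one agent.

\begin{theorem}\label{thm:undec}
Consider graphs with two clusters and rational weights such that Assumption~\ref{as:balance} holds, all intra-cluster edges are cooperative, $\cG_2$ has a directed spanning tree, and $\cG_1$ consists of one isolated node and a subgraph with a directed spanning tree. There is an algorithm that converts any Turing machine $\TM$ into such a graph, which supports lossless models if and only if $\TM$ halts on the empty input. Consequently, whether such a graph supports lossless models is undecidable, and is many-one equivalent to the halting problem.
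\end{theorem}

The isolated agent will hear itself through many strings of other agents, and these strings evaluate a noncommutative function of $A_1$ and $A_2$. To describe it, define operators on $\RR^{n\times n}$ by
\[
\Delta_iX=A_iX-XA_1,\qquad i=1,2 .
\]
For lossless models they are skew-adjoint with respect to $\langle\cdot,\cdot\rangle$. Given an integer $\omega\ge2$, a \emph{string} is a formal product
\begin{equation}\label{eq:string}
(k_s-\Delta_{i_s})^{-1}\cdots(k_1-\Delta_{i_1})^{-1},\qquad s\ge1,
\end{equation}
with integers $k_1,\ldots,k_s\ge2$, where $k_1=\omega$ and $i_1=i_s=2$. Put $\sigma=\omega(\omega-\Delta_2)^{-1}I$, which is a nonzero $n\times n$ matrix.

\begin{lemma}\label{lem:key}
From $\TM$ one can compute an integer $\omega\geq2$ and a finite rational linear combination $\Phi$ of strings such that the matrix $\Psi=\Phi(I)$ has the following properties.
\begin{enumerate}
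\item[(i)] If $\TM$ halts, there are lossless $A_1,A_2$ with $\|\Psi-\frac14I\|\le\frac18$.
\item[(ii)] If $\TM$ does not halt, then $\tr\Psi\le-\frac1{16}\|\sigma\|_F^2$ for all lossless $A_1,A_2$ of every order.
\end{enumerate}
\end{lemma}

The proof is given in Appendix~\ref{app:key}. The factor $\|\sigma\|_F^2$ in (ii) matters. It can be arbitrarily small when the two clusters have distant frequencies, so all errors below must be estimated relative to it.

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
\emph{The graph.} Start with agents $r_1,z\in\cC_1$ and $r_2\in\cC_2$. For each factor $(k-\Delta_i)^{-1}$ of each string in $\Phi$, add an agent $y\in\cC_i$. Its predecessor $y^-$ is the agent of the factor immediately to the right, or $z$ for the rightmost factor. If $y^-\in\cC_j$, give $y$ the edges
\[
r_i\to y\ \text{ of weight }k,\qquad y^-\to y\ \text{ of weight }1,\qquad r_j\to y\ \text{ of weight }-1 .
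\]
If $y$ belongs to the leftmost factor of a string, let $\phi_y$ be the coefficient of that string, and add edges $y\to z$ of weight $-\varepsilon\phi_y$ and $r_2\to z$ of weight $\varepsilon\phi_y$. For the other added agents put $\phi_y=0$. Parallel edges are merged by adding their weights, and $\varepsilon>0$ is fixed below.

Assumption~\ref{as:balance} holds by construction. The intra-cluster weights are $k$, $k-1$ or $1$, so they are positive. Each added agent has an edge from its $r_i$. Since $i_1=i_s=2$, the agent $z$ is isolated in $\cG_1$. Thus the graph has the required form. With $c=1$, the differences satisfy
\[
\dot\zeta_z=A_1\zeta_z-\varepsilon\sum_y\phi_y\zeta_y,\qquad
\dot\zeta_y=(A_i-kI)\zeta_y+\zeta_{y^-},
\]
so that, after reordering,
\[
M=\begin{bmatrix}A_1&-\varepsilon\bC\\ \bB&\bF\end{bmatrix},\qquad \bB=b\otimes I,\quad \bC=\phi^T\otimes I .
\]
Here $b$ is the indicator vector of the agents with $y^-=z$. Let $m$ be the number of added agents, let $\beta\ge\max\{1,\|b\|,\|\phi\|\}$ be an integer, and set $\varepsilon=1/(128m\beta^4)$.

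\emph{Decoupling.} Let $A_1,A_2$ be any lossless models. We apply the Riccati transformation of singular perturbation theory \cite{Kokotovic1986}, with bounds that are uniform in the models. Since every $k\ge2$, we have $\bF+\bF^T\le-2I$ and $\|e^{\bF t}\|\le e^{-t}$. So the operator
\[
\cS Y=\int_0^\infty e^{\bF t}Ye^{-A_1t}\,dt
\]
does not increase $\|\cdot\|$ or $\|\cdot\|_F$, and $\bF(\cS Y)-(\cS Y)A_1=-Y$. The map $X\mapsto\cS(\bB+\varepsilon X\bC X)$ sends the ball $\|X\|\le2\beta$ into itself, with Lipschitz constant at most $4\varepsilon\beta^2<1$. Its fixed point satisfies $\bB+\bF X=X(A_1-\varepsilon\bC X)$. Therefore $M$ is similar to a block triangular matrix with diagonal blocks
\begin{equation}\label{eq:blocks}
A_1-\varepsilon\bC X\qquad\text{and}\qquad\bF+\varepsilon X\bC .
\end{equation}
The second block is Hurwitz, because $\|\varepsilon X\bC\|\le2\varepsilon\beta^2<1$.

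Let $X^0=\cS\bB$. Its blocks satisfy $X^0_y=(k-\Delta_i)^{-1}X^0_{y^-}$, with the convention $X^0_z=I$. Hence $\bC X^0=\Psi$. The first block of each string is $\sigma/\omega$, and the resolvents do not increase $\|\cdot\|_F$, so $\|X^0\|_F^2\le m\|\sigma\|_F^2$. From $X-X^0=\varepsilon\cS(X\bC X)$ we get $\|X\|_F\le2\|X^0\|_F$, and then
\begin{align}
\|\bC X-\Psi\|&\le4\varepsilon\beta^4\le\tfrac1{32},\label{eq:err1}\\
|\tr(\bC X-\Psi)|&\le\varepsilon\int_0^\infty\|\bC e^{\bF t}X\|_F\|\bC X\|_F\,dt
\le\varepsilon\beta^2\|X\|_F^2\le\tfrac1{32}\|\sigma\|_F^2.\label{eq:err2}
\end{align}

\emph{Conclusion.} If $\TM$ halts, take the models of Lemma~\ref{lem:key}(i). By \eqref{eq:err1}, $\|\bC X-\frac14I\|\le\frac5{32}$. The first block in \eqref{eq:blocks} then has a negative definite symmetric part, and $M$ is Hurwitz. If $\TM$ does not halt, Lemma~\ref{lem:key}(ii) and \eqref{eq:err2} give
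\[
\tr(A_1-\varepsilon\bC X)\ge\tfrac{\varepsilon}{32}\|\sigma\|_F^2>0
\]
for all lossless models, so $M$ is never Hurwitz. For the reverse reduction, the Hurwitz property is open. Hence a search through the rational skew-symmetric pairs of all orders halts exactly when the graph supports lossless models.
\end{proof}

\begin{corollary}\label{cor:order}
Among the graphs of Theorem~\ref{thm:undec} that support lossless models, the least order of such models is not bounded by any computable function of the graph.
\end{corollary}

\begin{proof}
For a fixed order, the existence of such models is a first-order statement over the reals, and so is decidable. A computable bound would contradict Theorem~\ref{thm:undec}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:undec} is not a statement about a particular kind of test. It excludes every algorithmically checkable characterization of these graphs, whether spectral, combinatorial or based on matrix inequalities. The number of clusters is the smallest possible: for $N=1$, lossless models are supported exactly when $-\hL$ is Hurwitz.
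\end{remark}

\section{Application and Examples}\label{sec:examples}

\subsection{Reference-model controllers for fixed agents}

In output cluster synchronization \cite{LiuWong2015}, the agents of a cluster share an internal reference model, which is chosen by the designer. Definition~\ref{def:support} is then a design problem. Fix stabilizable agents \eqref{eq:agent} with neutral $A_i$'s, and consider the controllers
\begin{equation}\label{eq:ref}
\dot w_l=S_iw_l-c\sum_kb_{lk}w_k,\qquad u_l=K_i(x_l-H_iw_l),\qquad l\in\cC_i .
\end{equation}
Here the $S_i$ have a common but arbitrary order, $H_i$ has full row rank, $H_iS_i=A_iH_i$, and $A_i+B_iK_i$ is Hurwitz. The couplings \eqref{eq:coupling} correspond to $S_i=A_i$ and $H_i=I$. Call \eqref{eq:ref} \emph{successful} if the $w_l$ synchronize within every cluster from all initial states. In that case $\sum_kb_{lk}w_k\to0$. Hence $x_l-H_iw_l\to0$, the inputs vanish, and the $x_l$ synchronize within every cluster.

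\begin{corollary}\label{cor:design}
Fix any such agent models, and let Assumption~\ref{as:balance} hold. A successful controller \eqref{eq:ref} with neutral $S_i$'s exists if and only if $\re\lambda_f>0$ for all $f$. For two clusters, the existence of one with lossless $S_i$'s is undecidable, even on the graphs of Theorem~\ref{thm:undec}.
\end{corollary}

\begin{proof}
Success means that \eqref{eq:M}, formed with the $S_i$'s, is Hurwitz. So the graph must support the class. Conversely, let $S_1,\ldots,S_N$ witness this, and replace each by $S_i\otimes I+I\otimes R$ with a common real skew-symmetric $R$. This preserves the class, and it shifts the eigenvalues of $M$ only by imaginary numbers. Choose the spectrum of $R$ so that the spectrum of each new $S_i$ contains that of $A_i$, with multiplicities. Both matrices are real and diagonalizable over $\CC$, so a suitable $H_i$ exists. Now apply Theorems~\ref{thm:test} and~\ref{thm:undec}.
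\end{proof}

\subsection{Example 1: Neutral models succeed where lossless models fail}

Let $\cC_1=\{1,2\}$ and $\cC_2=\{3,4\}$, with nonzero weights $a_{23}=a_{41}=a_{43}=1$ and $a_{24}=a_{42}=-1$. The first cluster has no internal edge, and
\[
\hL=\begin{bmatrix}0&1\\1&1\end{bmatrix}.
\]
This matrix has a negative eigenvalue, so identical non-Hurwitz models fail. Lossless models of every order fail too, since for them
\[
\tfrac{d}{dt}\big(\|\zeta_2\|^2-\|\zeta_4\|^2\big)=2c\|\zeta_4\|^2\ge0 .
\]
However, there is a single irreducible block, with $\lambda_1=1/2$. By Theorem~\ref{thm:test}, neutral models achieve every convergence rate below $c/2$. For a concrete choice take $c=1$ and
\[
A_1=\begin{bmatrix}0&1\\-4&0\end{bmatrix},\qquad A_2=\begin{bmatrix}0&-9\\1&0\end{bmatrix}.
\]
These are the two oscillators of \cite[Example 2]{LWC}, with the coordinates of the second one interchanged. The characteristic polynomial of $M$ is $s^4+2s^3+12s^2+6s+4$, which is Hurwitz.

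\subsection{Example 2: Lossless models succeed where identical models fail}

A graph with one string of two agents, wired as in the proof of Theorem~\ref{thm:undec}, gives
\[
\dot\zeta_z=A_1\zeta_z+\varepsilon\zeta_{y_2},\qquad
\dot\zeta_{y_1}=(A_2-2I)\zeta_{y_1}+\zeta_z,\qquad
\dot\zeta_{y_2}=(A_2-2I)\zeta_{y_2}+\zeta_{y_1}.
\]
The equation $s(s+2)^2=\varepsilon$ has a positive root, so $\hL$ has a negative eigenvalue and identical non-Hurwitz models fail. With $A_1=0$ and $A_2=4(E_{12}-E_{21})$, the eigenvalues of $M$ are the roots of $s(s+2-4\jj)^2=\varepsilon$ and their conjugates. Two roots are close to $-2+4\jj$, and the third is $\varepsilon(-3+4\jj)/100+O(\varepsilon^2)$. So $M$ is Hurwitz for small $\varepsilon>0$.

\section{Conclusions}\label{sec:conclusion}

This paper has studied which balanced weighted graphs satisfy the cluster synchronization condition of \cite{LWC} for some models of unrestricted order. For non-Hurwitz and for neutral models, the answer is read from the traces of the Laplacian on the irreducible blocks of the network. For lossless models there is no computable answer, already with two cooperative clusters and one detached agent. Two questions remain. The first is the least order needed in Theorem~\ref{thm:test}. The second is whether the lossless problem stays undecidable when the local weighting factors, or all the weights, are left to the designer.

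\section*{Appendix}

\subsection{Proof of Lemma~\ref{lem:avg}}\label{app:avg}

\begin{proof}
Put $Y_{kk}=0$ and $Y_{kl}=Z_{kl}/(\jj(\nu_l-\nu_k))$ for $k\ne l$. Then
\[
(I+Y/\Omega)^{-1}(Z+\jj\Omega D)(I+Y/\Omega)=\mathrm{blockdiag}\{Z_{kk}\}+\jj\Omega D+O(1/\Omega).
\]
For $a>\max_k\alpha(Z_{kk})$, the matrix $\mathrm{blockdiag}\{Z_{kk}\}-aI$ satisfies a strict Lyapunov inequality with a block diagonal Hermitian positive definite matrix. The term $\jj\Omega D$ does not affect this inequality, and the term $O(1/\Omega)$ preserves it for large $\Omega$.
\end{proof}

The following consequence will be used. Let $J$ be a $q\times q$ skew-Hermitian circulant matrix with distinct eigenvalues. Passing to the Fourier basis gives, for square matrices $Z_1,\ldots,Z_q$ of equal size,
\begin{equation}\label{eq:mean}
\limsup_{\Omega\to\infty}\alpha\Big(\sum_kZ_k\otimes E_{kk}+\Omega\,I\otimes J\Big)\le\alpha\Big(\frac1q\sum_kZ_k\Big).
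\end{equation}

\subsection{Proof of Theorem~\ref{thm:test}}\label{app:test}

\begin{proof}
Take $c=1$. The matrix $M$ is block triangular along the chain $W_f\otimes\CC^n$. Let $M_f$ be its diagonal blocks. If $d_f=1$, then $M_f=A_i-\lambda_fI$ for some $i$, so $\alpha(M)\ge-\re\lambda_f$ for non-Hurwitz models. For neutral models $\tr A_i=0$, so the eigenvalues of each $M_f$ have mean $-\lambda_f$, and $\alpha(M)\ge-\re\lambda_f$ for every $f$. This proves necessity in (a) and (b).

For sufficiency we may use complex models. Indeed, the real form of $A_i$ is similar to $A_i\oplus\bar A_i$ by a matrix independent of $i$, and it replaces $M$ by a matrix similar to $M\oplus\bar M$. Fix $\kappa\ge0$ and $S=\mathrm{diag}(0,-\kappa)$. Let $\alpha^*$ be the infimum of $\alpha(M)$ over all models in which each $A_i$ is similar to $S\otimes I_m+I_2\otimes R$, for some $m$ and some skew-Hermitian $R$. These models are non-Hurwitz, and they are neutral if $\kappa=0$. We prove that
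\begin{equation}\label{eq:target}
\alpha^*\le\max\Big\{\max_{d_f=1}(-\re\lambda_f),\ \max_{d_f>1}\big(-\tfrac\kappa2-\re\lambda_f\big)\Big\}.
\end{equation}
Then (a) follows by taking $\kappa$ large, and (b) by taking $\kappa=0$.

Put $Z_0=I_d\otimes S-\Lambda_0\otimes I_2$. Call a subspace $\cB\subset\CC^{2d\times2d}$ \emph{free} if
\begin{equation}\label{eq:free}
\alpha(Z_0\otimes I_m+I_{2d}\otimes R+Y)\ge\alpha^*
\end{equation}
for all $m$, all skew-Hermitian $R\in\CC^{m\times m}$ and all $Y\in\cB\otimes\CC^{m\times m}$.

\emph{Step 1: The span $\cB_0$ of the matrices $\Lambda_{ij}\otimes X$, with $i\ne j$ and $X\in\CC^{2\times2}$, is free.}
Let $A=S\otimes I_m+I_2\otimes R$. Given invertible matrices $T_{ik}\in\CC^{2m\times2m}$, $k=1,\ldots,q$, put $T_i=\sum_kT_{ik}\otimes E_{kk}$ and
\[
A_i=T_i(A\otimes I_q+\Omega\,I\otimes J)T_i^{-1}.
\]
These models are allowed in the definition of $\alpha^*$. Conjugating $M$ by $\sum_i\Pi_i\otimes T_i$ and using \eqref{eq:mean}, we obtain \eqref{eq:free} for
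\[
Y=-\sum_{i\ne j}\Lambda_{ij}\otimes G_{ij},\qquad G_{ij}=\frac1q\sum_kT_{ik}^{-1}T_{jk}.
\]
Since $\alpha$ is continuous, it remains to show that such families $(G_{ij})_{i\ne j}$ are dense. Their closure is the closed convex hull of the families $(T_i^{-1}T_j)_{i\ne j}$, with $T_i$ now ranging over the invertible $2m\times2m$ matrices. If this hull is not the whole space, a nonzero functional $\re\sum_{i\ne j}\tr(C_{ij}T_i^{-1}T_j)$ is bounded above. Replace $T_i$ by $e^{s_i}T_i$, $s_i\in\CC$. An entire function whose real part is bounded above is constant, and the functions $1$ and $e^{s_j-s_i}$, $i\neq j$, are linearly independent. Hence every $\tr(C_{ij}T_i^{-1}T_j)$ vanishes identically, so all $C_{ij}=0$. This is a contradiction.

\emph{Step 2: Enlarging a free space.}
Call $P$ \emph{off-diagonal} if $P=(\Pi_i\otimes I_2)P(\Pi_j\otimes I_2)$ for some $i\ne j$. In that case $P^2=PZ_0P=0$. We claim that if $\cB$ is free, $P,Q\in\cB$ and $P$ is off-diagonal, then $\cB+\CC[Z_0+Q,P]$ is free.

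Fix $R$, $Y\in\cB\otimes\CC^{m\times m}$ and $X\in\CC^{m\times m}$. Put $\hat P=P\otimes X$ and $(t_1,t_2,t_3)=(0,1,2)$. By solving a Vandermonde system, choose $Y_1,Y_2,Y_3\in\cB\otimes\CC^{m\times m}$ with
\[
\tfrac13\sum_kY_k=Y-P\otimes[R,X],\qquad \tfrac13\sum_kt_kY_k=Q\otimes I,\qquad \tfrac13\sum_kt_k^2Y_k=0 .
\]
Let $Z_k=Z_0\otimes I+I\otimes R+Y_k$, $g_k=I+t_k\hat P$ and $g=\sum_kg_k\otimes E_{kk}$. As $\hat P^2=0$, we have $g_k^{-1}=I-t_k\hat P$ and
\[
g(I\otimes J)g^{-1}=I\otimes J+\hat P\otimes[\mathrm{diag}(t_k),J].
\]
So $\sum_kZ_k\otimes E_{kk}+\Omega\,g(I\otimes J)g^{-1}$ has the form in \eqref{eq:free}, with $3m$ in place of $m$. Conjugating it by $g$ and using \eqref{eq:mean} gives $\alpha(\frac13\sum_kg_k^{-1}Z_kg_k)\ge\alpha^*$. Finally,
\[
g_k^{-1}Z_kg_k=Z_k+t_k[Z_k,\hat P]-t_k^2\hat PY_k\hat P,
\]
and the mean of these three matrices is $Z_0\otimes I+I\otimes R+Y+[Z_0+Q,P]\otimes X$. The claim follows.

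\emph{Step 3: A large free space.}
Let $\cB$ be a maximal free space containing $\cB_0$. By Step 2, it contains $[Z_0,P]$ and $[Q,P]$ whenever $P,Q\in\cB$ and $P$ is off-diagonal. Consider the matrices $H=\ad_{\Lambda_0}^k\Lambda_{ij}$, with $k\ge0$ and $i\ne j$. Each $H\otimes X$, $X\in\CC^{2\times2}$, is off-diagonal, and
\[
[Z_0,H\otimes X]=H\otimes[S,X]-[\Lambda_0,H]\otimes X .
\]
By induction on $k$, all of them lie in $\cB$. Since $\cB$ is closed under brackets with them, it contains the Lie algebra $\mathfrak g$ that they generate.

Let $\cJ$ be the complex span of all nonempty products of the matrices $H$. The identity $[W\otimes E_{12},H\otimes E_{22}]=WH\otimes E_{12}$ shows that $\cJ\otimes E_{12}\subset\mathfrak g$, and likewise $\cJ\otimes E_{21}\subset\mathfrak g$. Hence $\mathfrak g$ contains $WW'\otimes E_{11}-W'W\otimes E_{22}$ for all $W,W'\in\cJ$. Exchanging $W$ and $W'$ and subtracting, or setting $W'=W$, we find
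\begin{equation}\label{eq:inB}
[\cJ,\cJ]\otimes I_2\subset\cB,\qquad W^2\otimes(E_{11}-E_{22})\in\cB\quad(W\in\cJ).
\end{equation}

\emph{Step 4: The action on the blocks.}
The space $\cJ^+=\cJ+\mathrm{span}\{\Pi_i\}$ is a unital algebra, $\cJ$ is an ideal of it with commutative quotient, and $\ad_{\Lambda_0}$ preserves both. In this paragraph, every matrix is identified with its action on $\bigoplus_fV_f$. The radical $\mathcal N$ of $\cJ^+$ is preserved by the automorphisms $\exp(t\ad_{\Lambda_0})$, hence by $\ad_{\Lambda_0}$. So $\mathcal NV_f$ is invariant under $\Lambda_0$ and $\cJ^+$, and therefore under $\hL$ and the $\Pi_i$. It is a proper subspace of $V_f$ because $\mathcal N$ is nilpotent, so it is zero. Thus $\mathcal N=0$, and $\cJ^+$ is a direct sum of full matrix algebras. The ideal $\cJ$ is the sum of some of them, including all those of size greater than one. A derivation of such a direct sum is the commutator with an element that is traceless in each summand. So there is $W^{(1)}\in[\cJ,\cJ]$ such that $\Lambda_0-W^{(1)}$ commutes with $\cJ^+$. In particular it commutes with $W^{(1)}$, and so with $\Lambda_0$. By Schur's lemma it is a scalar on each $V_f$. That scalar is $\lambda_f$, since $W^{(1)}$ and the $\Lambda_{ij}$, $i\ne j$, are traceless on $V_f$. Next, the unit $W^{(2)}$ of $\cJ$ commutes with $\cJ^+$ and with $\Lambda_0-W^{(1)}$, hence with $\Lambda_0$. So it equals $0$ or $1$ on each $V_f$. It equals $0$ exactly when all $\Lambda_{ij}$, $i\ne j$, vanish on $V_f$. This says that $\hL$ and the $\Pi_i$ commute on $V_f$, which is equivalent to $d_f=1$.

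Lift $W^{(1)}$ and $W^{(2)}$ to matrices in $[\cJ,\cJ]$ and $\cJ$. By \eqref{eq:inB},
\[
Y=W^{(1)}\otimes I_2-\tfrac\kappa2\,(W^{(2)})^2\otimes(E_{11}-E_{22})\in\cB .
\]
On $V_f\otimes\CC^2$, the matrix $Z_0+Y$ acts as $S-\lambda_fI$ if $d_f=1$, and as $-(\frac\kappa2+\lambda_f)I$ otherwise. So \eqref{eq:free}, with $m=1$ and $R=0$, gives \eqref{eq:target}.

\emph{Proof of (c).}
Let $\cA$ be the rational algebra generated by $\hL$ and the $\Pi_i$. A basis, consisting of products of at most $d^2$ generators, is found in polynomial time by repeated multiplication and Gaussian elimination. By Wedderburn's theorem, $\cA\otimes\CC$ maps onto the direct sum of the algebras $\mathrm{End}(V_f)$, one for each isomorphism class of blocks, with a nilpotent kernel. Consider the rational linear system
\[
Y\in[\cA,\cA],\qquad \tr\big((\hL-Y)W\big)=0\quad\text{for all }W\in[\cA,\cA].
\]
It says exactly that $\hL-Y$ is a scalar on every block. It is solvable over $\CC$, hence over the rationals, and for any solution the eigenvalues of $\hL-Y$ are the $\lambda_f$. The $\lambda_f$ with $d_f=1$ are the values at $\hL$ of the one-dimensional representations of $\cA\otimes\CC$. So they are the eigenvalues of multiplication by $\hL$ on the quotient of $\cA$ by the ideal generated by $[\cA,\cA]$. Each condition is thus a Routh--Hurwitz test on a rational matrix computed in polynomial time.
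\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

The following result is quoted from Ji, Natarajan, Vidick, Wright and Yuen.

\begin{lemma}[{\cite[Sections 1.2 and 12.2]{MIP}}]\label{lem:MIP}
From $\TM$ one can compute finite sets of questions and answers, a rational probability distribution $\mu(x,y)$ on pairs of questions, and a predicate $D(x,y,a,b)\in\{0,1\}$, with the following properties.
\begin{enumerate}
\item[(i)] If $\TM$ halts, there are real orthogonal projections $P^x_a$ of some finite size, with $\sum_aP^x_a=I$, such that $P^x_aP^y_b=0$ whenever $\mu(x,y)>0$ and $D(x,y,a,b)=0$.
\item[(ii)] If $\TM$ does not halt, then for all real symmetric $F^x_a\ge0$ with $\sum_aF^x_a\le I$, and every real matrix $\sigma$ of the same size,
\[
\sum_{x,y,a,b}\mu(x,y)D(x,y,a,b)\,\langle\sigma,F^x_a\sigma F^y_b\rangle\le\tfrac12\|\sigma\|_F^2 .
\]
\end{enumerate}
\end{lemma}

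In the language of \cite{MIP}, (i) says that the game has a perfect finite-dimensional synchronous strategy. Such a strategy is given by projections with $\tr P^x_aP^y_b=0$ on the losing answers \cite{Paulsen2016}, and one may pass to their real forms. Statement (ii) says that the entangled value is at most $1/2$. Here the state is the normalized vectorization of $\sigma$. Completing $(F^x_a)_a$ to a measurement can only increase the sum, and measurements can be dilated to projective ones.

We first express this with two matrices. A \emph{word} is a formal product $v=\su_{i_1}^{e_1}\cdots\su_{i_s}^{e_s}$, with $i_r\in\{1,2\}$ and $e_r\in\{-1,0,1\}$. Its length is $|v|=s$ and its degree is $\sum_re_r$. Its value at a pair $U=(U_1,U_2)$ of orthogonal matrices is $v(U)$.

\begin{lemma}\label{lem:words}
From $\TM$ one can compute integers $\tau\ge2$ and $\ell,\Gamma\ge1$, and a rational combination $p=\sum_v\gamma_vv$ of words of degree zero and length at most $\ell$, with $\sum_v|\gamma_v|\le\Gamma$, such that the following hold.
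\begin{enumerate}
\item[(i)] If $\TM$ halts, there are lossless $A_1,A_2$ with $\|A_i\|\le\pi$, $e^{\tau A_i}=I$ and $p(e^{A_1},e^{A_2})=I$.
\item[(ii)] If $\TM$ does not halt, then for all orthogonal $U_1,U_2$ and all real $\sigma$ of the same size,
\[
\langle\sigma,p(U)\sigma\rangle\le\tfrac12\|\sigma\|_F^2+\Gamma\ell\,\|\sigma\|_F\max_i\|U_i\sigma-\sigma U_i\|_F .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Order the answers, and number the pairs $(x,a)$ by $k=1,\ldots,m$. Put $\tau=2^{m+2}$. Following the two-generator embedding of \cite{Neumann1959}, define the words of degree zero
\[
g=\su_2\su_1^{-1},\qquad g_k=\su_1^{-2^k}g\,\su_1^{2^k}\ \ (0\le k\le m),\qquad h_k=g_kg_0g_k^{-1}g_0^{-1}\ \ (1\le k\le m).
\]
Writing $h_{xa}$ for the word of the pair $(x,a)$, set
\[
G^x_a=\frac{1-h_{xa}}2\cdot\frac{1+h_{x,a-1}}2\cdots\frac{1+h_{x1}}2,\qquad F^x_a=(G^x_a)^*G^x_a,\qquad p=\sum\mu D\,F^x_aF^y_b,
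\]
where $*$ inverts every word. Expand $p$ without collecting terms, and let $\ell$ and $\Gamma$ be bounds for this expansion.

For an orthogonal $h$, the matrices $K_\pm=(I\pm h)/2$ satisfy $K_+^TK_++K_-^TK_-=I$. Telescoping gives $\sum_aF^x_a(U)\le I$, and clearly $F^x_a(U)\ge0$. Each word of $p$ is a product $v'v''$, with $v''$ coming from $F^y_b$, and
\[
\|v''(U)\sigma-\sigma v''(U)\|_F\le\ell\max_i\|U_i\sigma-\sigma U_i\|_F .
\]
So (ii) follows from Lemma~\ref{lem:MIP}(ii).

For (i), let $X_k=I-2P^x_a$ for the $k$th pair, acting on $\RR^\nu$. On $\RR^\nu\oplus\RR^\nu$, let $Y_0$ exchange the two summands, let $Y_k=X_k\oplus I$ for $1\le k\le m$, and let $Y_{m+1}=(Y_m\cdots Y_0)^{-1}$. Then $Y_kY_0Y_k^{-1}Y_0^{-1}=X_k\oplus X_k$ for $1\le k\le m$. On the $\tau$-fold tensor power of this space, write $Y^{(s)}$ for $Y$ acting on the factor $s\in\mathbb Z/\tau\mathbb Z$. Let $U_1$ be the cyclic shift with $U_1Y^{(s)}U_1^{-1}=Y^{(s+1)}$, and put
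\[
U_2=\Big(\prod_{k=0}^{m+1}Y_k^{(2^k)}\Big)U_1 .
\]
Then $U_1^\tau=I$. Also $U_2^\tau=I$, because on every factor it acts as a cyclic rearrangement of the product $Y_{m+1}\cdots Y_0=I$. Moreover,
\[
g_k(U)=\prod_{k'}Y_{k'}^{(2^{k'}-2^k)} .
\]
The differences $2^{k'}-2^k$ with $k'\ne k$ are nonzero and pairwise distinct modulo $\tau$. So for $k\ge1$, the only factor on which both $g_k(U)$ and $g_0(U)$ act is the factor $0$. Hence $h_k(U)=(X_k\oplus X_k)^{(0)}$ and $F^x_a(U)=(P^x_a\oplus P^x_a)^{(0)}$. Lemma~\ref{lem:MIP}(i) now gives $p(U)=I$. Finally, $U_i\oplus U_i$ has a real skew-symmetric logarithm $A_i$ of norm at most $\pi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $A_1,A_2$ be lossless, and put $U_i=e^{A_i}$ and $\cT_i(t)=e^{t\Delta_i}$. Thus $\cT_i(t)X=e^{A_it}Xe^{-A_1t}$, which preserves both $\|X\|$ and $\|X\|_F$.

\emph{Step 1: An ideal filter.}
Let $\cW$ be the finite set of words of length at most $2\ell+1$ that equal the identity in the free group, the empty word included. Define the integers
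\[
\Theta=4(100\Gamma\ell)^2,\qquad\Gamma'=\Gamma+\Theta|\cW|,\qquad\omega=256(2\ell+3)\Gamma'.
\]
Let $\theta,\theta',\theta_1,\theta_2,\ldots$ be independent exponential random variables with rate $\omega$. For a word $v=\su_{i_1}^{e_1}\cdots\su_{i_s}^{e_s}$, put
\[
\cT_v=\cT_{i_1}(e_1)\cdots\cT_{i_s}(e_s),\qquad
\tilde\cT_v=\cT_{i_1}(e_1+\tau+\theta_1)\cdots\cT_{i_s}(e_s+\tau+\theta_s).
\]
All times in $\tilde\cT_v$ are positive. If $v$ has degree zero, then $\cT_vX=v(U)X$. Let
\[
\cR=\omega(\omega-\Delta_2)^{-1}=\EE\,\cT_2(\theta),\qquad\sigma=\cR I,\qquad\sigma'=\cR^*I .
\]
Since $\Delta_2$ is skew-adjoint, $\cR$ is normal and $\cR+\cR^*=2\cR^*\cR$. Therefore
\begin{equation}\label{eq:sigma}
\tr\sigma=\|\sigma\|_F^2=\|\sigma'\|_F^2 .
\end{equation}
Define
\[
\cK=\sum_v\gamma_v\EE\,\tilde\cT_v+\Theta\sum_{v\in\cW}\EE\,\tilde\cT_v,\qquad
\Psi_0=\cR\cK\cR I-\big(\Theta|\cW|+\tfrac34\big)\cR I .
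\]

\emph{Step 2: If $\TM$ halts, then $\|\Psi_0-\frac14I\|\le\frac1{16}$ for the models of Lemma~\ref{lem:words}(i).}
For these models $\cT_i(\tau)$ is the identity, and $\|\cT_i(t)X-X\|\le2\pi|t|\,\|X\|$. Each term of $\Psi_0$ is a product of at most $2\ell+3$ averaged factors. Setting the random variable of one factor to zero changes the product, applied to $I$, by at most $2\pi/\omega$. Setting all of them to zero turns $\Psi_0$ into
\[
p(U)+\Theta|\cW|I-\big(\Theta|\cW|+\tfrac34\big)I=\tfrac14I .
\]
The absolute values of the coefficients sum to at most $2\Gamma'$. So the total change is at most $4\pi(2\ell+3)\Gamma'/\omega\le\frac1{16}$.

\emph{Step 3: If $\TM$ does not halt, then $\tr\Psi_0\le-\frac18\|\sigma\|_F^2$ for all lossless models.}
For a random matrix write $\|X\|_2=(\EE\|X\|_F^2)^{1/2}$, and put
\[
\rho^2=\sum_{v\in\cW}\|\tilde\cT_v\sigma-\sigma'\|_2^2 .
\]
By \eqref{eq:sigma}, and because each $\tilde\cT_v$ is an isometry,
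\begin{equation}\label{eq:trace}
\tr\Psi_0=\sum_v\gamma_v\EE\langle\sigma',\tilde\cT_v\sigma\rangle-\tfrac34\|\sigma\|_F^2-\tfrac\Theta2\rho^2 .
\end{equation}
We show that $\rho$ controls both the random times and the commutators of $\sigma$.

The empty word gives $\|\sigma-\sigma'\|_F\le\rho$. For $|v|\le\ell$, both $v^{-1}\su_i^0v$ and $v^{-1}v$ belong to $\cW$. Use the same random times for their common letters, and cancel the isometry belonging to $v^{-1}$. This gives
\begin{equation}\label{eq:fix}
\|\cT_i(\tau+\theta)\tilde\cT_v\sigma-\tilde\cT_v\sigma\|_2\le2\rho .
\end{equation}
Since $\cT_i(e+\tau+\theta)=\cT_i(e)\cT_i(\tau+\theta)$, induction on the length yields
\begin{equation}\label{eq:dejitter}
\|\tilde\cT_v\sigma-\cT_v\sigma\|_2\le2|v|\rho\qquad(|v|\le\ell).
\end{equation}

Now let $X=\cT_v\sigma$ with $|v|\le1$. By \eqref{eq:fix} and \eqref{eq:dejitter}, $\|\cT_i(\tau+\theta)X-X\|_2\le6\rho$. The variable $|\theta-\theta'|$ has the same distribution as $\theta$, so
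\[
\|\cT_i(\theta)X-X\|_2=\|\cT_i(\tau+\theta)X-\cT_i(\tau+\theta')X\|_2\le12\rho .
\]
Furthermore, $\EE\,\cT_1(\theta)\cT_2(-\theta)X=\EE\,e^{A_1\theta}e^{-A_2\theta}X=\sigma^TX$. Hence $\|\sigma^TX-X\|_F\le24\rho$. After removing an orthogonal factor on the right, this reads
\[
\|\sigma^TQ\sigma-Q\sigma\|_F\le24\rho\qquad\text{for }Q\in\{I,U_1^{\pm1},U_2^{\pm1}\}.
\]
Transposing the same inequality for $Q^T$ gives $\|\sigma^TQ\sigma-\sigma^TQ\|_F\le24\rho$. Therefore $\|Q\sigma-\sigma^TQ\|_F\le48\rho$. The case $Q=I$ bounds $\sigma-\sigma^T$, and we conclude that
\begin{equation}\label{eq:commute}
\|U_i\sigma-\sigma U_i\|_F\le96\rho,\qquad i=1,2 .
\end{equation}

By \eqref{eq:dejitter}, \eqref{eq:commute} and Lemma~\ref{lem:words}(ii),
\[
\sum_v\gamma_v\EE\langle\sigma',\tilde\cT_v\sigma\rangle
\le\langle\sigma,p(U)\sigma\rangle+\Gamma(2\ell+1)\rho\|\sigma\|_F
\le\tfrac12\|\sigma\|_F^2+100\Gamma\ell\rho\|\sigma\|_F .
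\]
The choice of $\Theta$ gives $100\Gamma\ell\rho\|\sigma\|_F-\frac\Theta2\rho^2\le\frac18\|\sigma\|_F^2$. Substituting in \eqref{eq:trace} proves the claim.

\emph{Step 4: Passing to strings.}
By independence, each $\EE\,\tilde\cT_v$ is a product of factors $\int_0^\infty f_e(t)\cT_i(t)\,dt$, where $f_e$ is the density of $e+\tau+\theta$. Choose a rational $\delta>0$ with $\Gamma'((1+\delta)^{2\ell+1}-1)\le\frac1{16}$. The functions $\exp(-kt)$, $k=2,3,\ldots$, span a dense subspace of $L^1(0,\infty)$, as follows from the Weierstrass theorem in the variable $\exp(-t)$. So each of the three densities $f_e$ is at $L^1$ distance less than $\delta$ from a finite rational combination of them. Such combinations can be found by enumeration, since these distances are computable to any precision.

Let $\cK'$ result from $\cK$ by these replacements. The $\cT_i(t)$ are isometries. Hence, for all lossless models, $\cK'-\cK$ has norm at most $\frac1{16}$ as an operator for $\|\cdot\|$ and also for $\|\cdot\|_F$. Since $\int_0^\infty\exp(-kt)\cT_i(t)\,dt=(k-\Delta_i)^{-1}$, the expression
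\[
\Phi=\cR\cK'\cR-\big(\Theta|\cW|+\tfrac34\big)\cR
\]
is a rational combination of strings \eqref{eq:string}, and it depends only on $\TM$. For $\Psi=\Phi(I)$ we have
\[
\|\Psi-\Psi_0\|\le\tfrac1{16},\qquad
|\tr(\Psi-\Psi_0)|=|\langle\sigma',(\cK'-\cK)\sigma\rangle|\le\tfrac1{16}\|\sigma\|_F^2 .
\]
Steps 2 and 3 now give (i) and (ii).
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ren2005} W. Ren and R. W. Beard, ``Consensus seeking in multiagent systems under dynamically changing interaction topologies,'' \emph{IEEE Trans. Autom. Control}, vol. 50, no. 5, 2005.

\bibitem{Lu2010} W. Lu, B. Liu, and T. Chen, ``Cluster synchronization in networks of coupled nonidentical dynamical systems,'' \emph{Chaos}, vol. 20, 013120, 2010.

\bibitem{LiuWong2021} Z. Liu and W. S. Wong, ``Group consensus of linear multi-agent systems under nonnegative directed graphs,'' arXiv:2102.02118, 2021.

\bibitem{YuWang2010} J. Yu and L. Wang, ``Group consensus in multi-agent systems with switching topologies and communication delays,'' \emph{Syst. Control Lett.}, vol. 59, no. 6, 2010.

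\bibitem{Xia2011} W. Xia and M. Cao, ``Clustering in diffusively coupled networks,'' \emph{Automatica}, vol. 47, no. 11, 2011.

\bibitem{QinYu2013} J. Qin and C. Yu, ``Cluster consensus control of generic linear multi-agent systems under directed topology with acyclic partition,'' \emph{Automatica}, vol. 49, no. 9, pp. 2898--2905, 2013.

\bibitem{YuQinGao2014} C. Yu, J. Qin, and H. Gao, ``Cluster synchronization in directed networks of partial-state coupled linear systems under pinning control,'' \emph{Automatica}, vol. 50, no. 9, 2014.

\bibitem{LWC} Z. Liu, W. S. Wong, and H. Cheng, ``Cluster synchronization of coupled systems with nonidentical linear dynamics,'' \emph{Int. J. Robust Nonlinear Control}, vol. 27, no. 9, pp. 1462--1479, 2017. arXiv:1502.07481.

\bibitem{Nishikawa2016} T. Nishikawa and A. E. Motter, ``Symmetric states requiring system asymmetry,'' \emph{Phys. Rev. Lett.}, vol. 117, 114101, 2016.

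\bibitem{ZhangMotter2018} Y. Zhang and A. E. Motter, ``Identical synchronization of nonidentical oscillators: when only birds of different feathers flock together,'' \emph{Nonlinearity}, vol. 31, 2018. arXiv:1712.03245.

\bibitem{Montanari2026} A. N. Montanari, P. Zanin, and A. E. Motter, ``Disorder-promoted stability,'' arXiv:2609.25226, 2026.

\bibitem{Lodi2021} M. Lodi, F. Sorrentino, and M. Storace, ``One-way dependent clusters and stability of cluster synchronization in directed networks,'' \emph{Nat. Commun.}, vol. 12, 2021. arXiv:2106.06611.

\bibitem{Meerkov1980} S. M. Meerkov, ``Principle of vibrational control: theory and applications,'' \emph{IEEE Trans. Autom. Control}, vol. 25, no. 4, 1980.

\bibitem{Crauel2007} H. Crauel, T. Damm, and A. Ilchmann, ``Stabilization of linear systems by rotation,'' \emph{J. Differential Equations}, vol. 234, 2007.

\bibitem{Jurdjevic1981} V. Jurdjevic and I. Kupka, ``Control systems on semi-simple Lie groups and their homogeneous spaces,'' \emph{Ann. Inst. Fourier}, vol. 31, no. 4, 1981.

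\bibitem{MIP} Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, ``$\mathrm{MIP}^*=\mathrm{RE}$,'' arXiv:2001.04383, 2020.

\bibitem{Mehta2023} A. Mehta, W. Slofstra, and Y. Zhao, ``Positivity is undecidable in tensor products of free algebras,'' arXiv:2312.05617, 2023.

\bibitem{Neumann1959} B. H. Neumann and H. Neumann, ``Embedding theorems for groups,'' \emph{J. London Math. Soc.}, vol. 34, 1959.

\bibitem{Blondel2000} V. D. Blondel and J. N. Tsitsiklis, ``A survey of computational complexity results in systems and control,'' \emph{Automatica}, vol. 36, no. 9, 2000.

\bibitem{Shevchenko2026} I. O. Shevchenko, J. Liu, and X. Liu, ``Global asymptotic stability of homogeneous polynomial vector fields is undecidable,'' arXiv:2610.12434, 2026.

\bibitem{Ahmadi2026} A. A. Ahmadi, A. Chaudhry, I. Narang, and Y. Tang, ``Complexity of output feedback stabilization,'' arXiv:2609.20636, 2026.

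\bibitem{Kokotovic1986} P. Kokotovi\'c, H. K. Khalil, and J. O'Reilly, \emph{Singular Perturbation Methods in Control: Analysis and Design}. Academic Press, 1986.

\bibitem{LiuWong2015} Z. Liu and W. S. Wong, ``Output cluster synchronization of heterogeneous linear multi-agent systems,'' in \emph{Proc. 54th IEEE Conf. Decision and Control}, 2015.

\bibitem{Paulsen2016} V. I. Paulsen, S. Severini, D. Stahlke, I. G. Todorov, and A. Winter, ``Estimating quantum chromatic numbers,'' \emph{J. Funct. Anal.}, vol. 270, no. 6, 2016.

\end{thebibliography}

\end{document}
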